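\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{deff}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\CI}{\mathcal I}
\newcommand{\CM}{\mathcal M}
\newcommand{\CO}{\mathcal O}
\newcommand{\COd}{\mathcal O^\dagger}
\newcommand{\Rp}{\mathbb R_+}

\title{Short Proofs for Matroidal Approximations\\ of Independence Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Milgrom's heuristic replaces an independence system by a matroid contained
in it. De Vries and Vohra (2019) gave a long proof of Milgrom's formula for
its worst-case performance, and showed that this performance can exceed
that of the greedy algorithm. We prove the formula by an induction of a
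few lines. The proof covers every family of acceptable sets and corrects
the formula for families that are not closed under taking subsets. We then
obtain the advantage over greedy by declaring one circuit of a matroid
independent.
\end{abstract}

\section{Introduction}

Let $E$ be a finite set. A family of subsets of $E$ is \emph{hereditary}
if it contains all subsets of its members. If $\CI$ is nonempty and
hereditary, then $(E,\CI)$ is an \emph{independence system}, and the
members of $\CI$ are its \emph{independent} sets. A \emph{basis} of
$F\subseteq E$ is an inclusion-maximal independent subset of $F$; we say
$\CI$-basis when the system needs naming. A \emph{circuit} is an
inclusion-minimal set outside $\CI$. For weights $v\in\Rp^E$ and a
nonempty family $\mathcal F\subseteq 2^E$, put
\[
  v(S)=\sum_{i\in S}v_i,\qquad
  V^*(\mathcal F,v)=\max_{S\in\mathcal F}v(S).
\]

To approximate $V^*(\CI,v)$, Milgrom \cite{milgrom} optimizes over a
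matroid $\CM\subseteq\CI$. The outcome is measured against a family
$\CO\subseteq\CI$ in which the optimum is expected to lie. The analysis of
this heuristic by de Vries and Vohra \cite{dvv} has two parts. The first,
which is the technical core, is a proof of Milgrom's theorem that the worst
ratio over all weights equals a ratio of cardinalities
\cite[Theorem~8]{dvv}. The second shows that this guarantee can beat that
of the greedy algorithm even when $\CO=\CI$
\cite[Theorems~9 and~10]{dvv}.

We give short proofs of both parts, directly from the definitions. The
first uses the weight subtraction of the local ratio technique of
Bar-Yehuda and Even \cite{be,bbfr}, and is closely related to the classical
analysis of greedy by Jenkyns \cite{jenkyns} and by Korte and Hausmann
\cite{kh}. The second isolates the mechanism behind the two examples of
\cite{dvv}. Section~\ref{sec:greedy} recalls the greedy benchmark,
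Sections~\ref{sec:inner} and~\ref{sec:adv} contain the proofs, and
Section~\ref{sec:disc} compares them with the earlier arguments.

\section{Greedy Algorithm}\label{sec:greedy}

The greedy algorithm starts from the empty set, scans $E$ from heaviest to
lightest, and keeps each element whose addition preserves independence.
Its performance depends on how much the bases of a set can differ in size.
Throughout, $\CI\neq\{\emptyset\}$.

\begin{deff}
The \emph{rank} $r_\CI(F)$ and the \emph{lower rank} $l_\CI(F)$ are the
largest and the smallest size of an $\CI$-basis of $F$. The
\emph{rank quotient} is
\[
  q(\CI)=\min_{F\subseteq E:\ r_\CI(F)>0}\frac{l_\CI(F)}{r_\CI(F)}.
\]
An independence system is a \emph{matroid} if, for each $F\subseteq E$,
all bases of $F$ have the same size.
\end{deff}

\begin{thm}[\cite{jenkyns,kh}]\label{thm:greedy}
For every $v\in\Rp^E$, every output $G$ of the greedy algorithm satisfies
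$v(G)\geq q(\CI)\,V^*(\CI,v)$. Equality holds for some $v\in\{0,1\}^E$
with $V^*(\CI,v)>0$ and some way of breaking ties.
\end{thm}

In particular, greedy is exact on a matroid. We quote
Theorem~\ref{thm:greedy} to explain why $q(\CI)$ is the number to beat.
None of the proofs below uses it.

\section{Inner Matroid}\label{sec:inner}

An \emph{inner matroid} of $(E,\CI)$ is a matroid $(E,\CM)$ with
$\CM\subseteq\CI$. Fix a family $\CO\subseteq\CI$ of \emph{acceptable}
sets, at least one of them nonempty. As in \cite{dvv}, we do not assume
that $\CO$ is hereditary, and we write $\COd$ for the family of all subsets
of members of $\CO$.

\begin{deff}
The \emph{approximation quality} of an inner matroid $\CM$ is
\[
  \rho(\CI,\CO,\CM)=\min_{\emptyset\neq S\in\CO}\frac{r_\CM(S)}{|S|}.
\]
The normalized weights for which some acceptable set is optimal form the
set
\[
  W=\{v\in\Rp^E:\ v(E)=1,\ V^*(\CO,v)=V^*(\CI,v)>0\}.
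\]
\end{deff}

This is the set $W$ of \cite[Lemma~7]{dvv}, except that we exclude weights
for which the ratio below would be $0/0$. There are no such weights if all
singletons belong to $\CI$.

\begin{thm}[Milgrom's formula]\label{thm:main}
For every inner matroid $\CM$,
\[
  \min_{v\in W}\frac{V^*(\CM,v)}{V^*(\CO,v)}=\rho(\CI,\COd,\CM).
\]
The minimum is unchanged if it is taken over all $v\in\Rp^E$ with
$V^*(\CO,v)>0$. For hereditary $\CO$, and in particular for $\CO=\CI$, it
equals $\rho(\CI,\CO,\CM)$.
\end{thm}

\begin{proof}
Write $\rho=\rho(\CI,\COd,\CM)$. We show by induction on $|S|$ that
\begin{equation}\label{eq:claim}
  \text{for all $S\in\COd$ and $v\in\Rp^S$ there is $B\in\CM$ with
  $B\subseteq S$ and $v(B)\geq\rho\,v(S)$.}
\end{equation}
For $S=\emptyset$ take $B=\emptyset$. Otherwise let $e$ be a lightest
element of $S$, and put $w_i=v_i-v_e\geq0$ for $i\in S$. As $w_e=0$,
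induction applied to $S\setminus\{e\}$ and $w$ gives $A\in\CM$ with
$A\subseteq S\setminus\{e\}$ and $w(A)\geq\rho\,w(S)$. Extend $A$ to an
$\CM$-basis $B$ of $S$. Then $w(B)\geq w(A)$ and
$|B|=r_\CM(S)\geq\rho|S|$, so
\[
  v(B)=w(B)+v_e|B|\ \geq\ \rho\,w(S)+\rho\,v_e|S|=\rho\,v(S).
\]
This proves \eqref{eq:claim}. Taking for $S$ a heaviest member of $\CO$
gives $V^*(\CM,v)\geq\rho\,V^*(\CO,v)$ for all $v\in\Rp^E$.

For equality, choose a nonempty $T\in\COd$ with $r_\CM(T)=\rho|T|$. Let $v$
be $1/|T|$ on $T$ and $0$ elsewhere. Some member of $\CO$ contains $T$, so
$V^*(\CO,v)=V^*(\CI,v)=v(E)=1$ and $v\in W$. Finally,
$V^*(\CM,v)=r_\CM(T)/|T|=\rho$.
\end{proof}

In \cite[Theorem~8]{dvv} the formula is stated with $\rho(\CI,\CO,\CM)$ for
arbitrary $\CO$. Since Theorem~\ref{thm:main} evaluates the minimum for
every $\CO$, it yields that statement in every case in which it is true,
namely when $\rho(\CI,\CO,\CM)=\rho(\CI,\COd,\CM)$. In general the passage
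to $\COd$ cannot be avoided.

\begin{example}\label{ex:counter}
Let $E=\{1,2,3\}$, $\CI=2^E$ and $\CO=\{\{1,3\},E\}$. Let $\CM$ be the
matroid of sets that do not contain $\{1,2\}$. Then
$\rho(\CI,\CO,\CM)=2/3$. However, $v=(2/5,\,2/5,\,1/5)$ lies in $W$, and
\[
  \frac{V^*(\CM,v)}{V^*(\CO,v)}=\frac35<\frac23.
\]
The true minimum is $1/2$, attained with $T=\{1,2\}$.
\end{example}

\begin{rem}
The statement of \cite[Theorem~8]{dvv} refers to the set $W$ of the
preceding lemma, but describes it in words with $\CM$ in place of $\CI$.
Example~\ref{ex:counter} applies under either reading, because $\CO$
contains a maximum weight basis of each system. The need for $\COd$ appears
near the end of the proof there, where a vector with a single positive
value is treated as constant on an acceptable set. Its support may be a
proper subset of that set. We take Milgrom's result from the account in
\cite{dvv}, and the correction concerns only the formulation given there.
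\end{rem}

Milgrom's \emph{substitutability index} $\rho^M(\CI,\CO)$ is the maximum of
$\rho(\CI,\CO,\CM)$ over all inner matroids $\CM$. By
Theorem~\ref{thm:main}, $\rho^M(\CI,\CI)$ is the best guarantee that a
single inner matroid can offer for all nonnegative weights.

\section{Advantages over Greedy}\label{sec:adv}

Theorem~9 of \cite{dvv} asserts that $\rho^M(\CI,\CI)>q(\CI)$ for some
independence system. To see this, add a circuit to the independent sets of
a matroid of large rank. Greedy can get stuck in that circuit, while the
matroid loses only one of its elements.

\begin{thm}\label{thm:circuit}
Let $(E,\CM)$ be a matroid with $r_\CM(E)=d>0$ and a circuit $C$ of size
$c$, where $c/d<1-1/c$. Then $\CI=\CM\cup\{C\}$ is an independence system
and
\[
  q(\CI)=\frac cd\ <\ 1-\frac1c=\rho(\CI,\CI,\CM)=\rho^M(\CI,\CI).
\]
\end{thm}

\begin{proof}
The matroid $\CM$ contains every proper subset of $C$ and no superset of
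$C$. Hence $\CI$ is hereditary and $C$ is an $\CI$-basis of $E$, which
gives $q(\CI)\leq c/d$. The only member of $\CI$ outside $\CM$ is $C$, and
$r_\CM(C)=c-1$. Hence $\rho(\CI,\CI,\CM)=1-1/c$. This already proves
$\rho^M(\CI,\CI)>q(\CI)$.

It remains to find the exact values. An $\CI$-basis of $F$ is either $C$ or
an $\CM$-basis of $F$. So two different sizes occur only if $C\subseteq F$,
and then they are $c$ and $r_\CM(F)\in[c-1,d]$. Thus
$q(\CI)\geq\min\{1-1/c,\ c/d\}=c/d$.

Now let $\CM'$ be any inner matroid of $\CI$. If $C\notin\CM'$, then
$r_{\CM'}(C)/|C|\leq1-1/c$. If $C\in\CM'$, then $C$ is an $\CM'$-basis of
$E$, so a set $D\in\CM$ of size $d$ has $r_{\CM'}(D)/|D|\leq c/d$. In both
cases $\rho(\CI,\CI,\CM')\leq1-1/c$.
\end{proof}

\begin{corollary}\label{cor:knapsack}
Let $c\geq2$ and $m\geq4$ be integers. Let $\CI$ consist of the feasible
sets of a knapsack of capacity $cm$, with $c$ items of size $m$ and $m$
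items of size $1$. Then
\[
  q(\CI)=\frac{c}{m+c-1}\ <\ 1-\frac1c=\rho^M(\CI,\CI).
\]
\end{corollary}

\begin{proof}
Let $C$ be the set of large items and
$\CM=\{S\subseteq E: C\not\subseteq S\}$. If $C\not\subseteq F$, the only
$\CM$-basis of $F$ is $F$. Otherwise its $\CM$-bases are the sets
$F\setminus\{e\}$ with $e\in C$. So $\CM$ is a matroid of rank $d=m+c-1$
with circuit $C$. Every member of $\CM$ fits into the knapsack and $C$
fills it exactly, so $\CI=\CM\cup\{C\}$. Theorem~\ref{thm:circuit} applies
because $d(c-1)\geq(c+3)(c-1)>c^2$.
\end{proof}

The case $(c,m)=(2,4)$ is the example that proves \cite[Theorem~9]{dvv},
with $\rho^M=1/2$ and $q=2/5$. The case $(c,m)=(3,5)$ is
\cite[Theorem~10]{dvv}, with $\rho^M=2/3>1/2>3/7=q$. Taking $c\geq3$ and
$m=c^2-c+1$ gives $\rho^M=1-1/c$ and $q=1/c$. So the guarantee of the inner
matroid can approach $1$ while that of greedy approaches $0$.

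\begin{rem}
No example has fewer elements than the six used by de Vries and Vohra.
Suppose that $\rho(\CI,\CI,\CM)>q(\CI)=a/b$ for an inner matroid $\CM$,
where $a$ and $b$ are the sizes of two $\CI$-bases $A$ and $B$ of a set
$F$. If $A$ belonged to $\CM$, it would be an $\CM$-basis of $F$, giving
the contradiction $r_\CM(B)/|B|\leq a/b$. So $A\notin\CM$, and
$a/b<\rho(\CI,\CI,\CM)\leq1-1/a$. This forces $2\leq a<b$ and
$b>a^2/(a-1)\geq4$. By maximality $A\not\subseteq B$, and therefore
$|E|\geq b+1\geq6$.
\end{rem}

\section{Discussion}\label{sec:disc}

We know of no earlier proofs of Milgrom's formula other than the original
\cite{milgrom} and that of de Vries and Vohra \cite{dvv}, which they offer
as a fuller treatment. Their proof begins with a compactness lemma. It
chooses a counterexample that is extremal with respect to the ground set,
the support, the ratio, the number of distinct weights and the overlap of
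two optimal solutions. Four claims follow, using deletion, the optimality
of greedy on matroids and an exchange along a circuit. The proof ends with
three cases for the sign of a derivative.

Most of that work goes into following the two optimal solutions while the
weights are perturbed. Statement \eqref{eq:claim} mentions no optimal
solution. It fixes the set $S$ first and looks for $B$ inside $S$. The
target $\rho\,v(S)$ is then linear in $v$, so the bounds for $w$ and for
the constant weight $v_e$ can be added. All the steps listed above become
unnecessary, and the minimum is attained because we exhibit a minimizer.
The only fact about matroids that enters is their definition.

The ingredients are classical. Subtracting a simple weight function,
recursing, and extending the result to a maximal solution is the usual
pattern of a local ratio argument \cite{be,bbfr}; see \cite{cz} for a
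recent use on matchoids. Unrolled, our induction amounts to the summation
by parts behind Theorem~\ref{thm:greedy}, applied inside one acceptable
set. Testing with a $0/1$ vector is likewise taken from
\cite{jenkyns,kh}. What this note adds is the observation that these ideas
suffice for Milgrom's formula, the correct form of the formula for
arbitrary $\CO$, and the common generalization of the examples of
\cite{dvv} in Theorem~\ref{thm:circuit}.

Finally, Theorem~\ref{thm:main} shows that prior knowledge affects the
worst-case guarantee only through $\COd$. In particular, taking for $\CO$
the family of all $\CI$-bases of $E$, as considered in
\cite[Section~4]{dvv}, gives exactly the same guarantee as taking
$\CO=\CI$.

\end{document}
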